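# The power of backing off: instance optimality of Kneser–Ney smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kneser–Ney smoothing has been the reference estimator for $N$-gram models for thirty years. It applies absolute discounting recursively, and at lower orders it counts the distinct contexts that a word follows instead of its occurrences. We prove that this estimator is nearly optimal on every source, for every order and vocabulary size. Suppose that $n$ $N$-grams over $k$ words are sampled independently, and let $d$ be the expected number of distinct grams observed. We show the following. (1) The KL-risk of Kneser–Ney is given by an explicit formula, up to $O(d/n)$. (2) Consider an oracle that knows, up to a small error, all frequent grams and the multiset of entries in every row and column of every gram table. It improves on Kneser–Ney by at most $O(\frac dn\log(N\log nk))$. (3) Already for bigrams, no estimator has a better guarantee, while Katz, Jelinek–Mercer, Witten–Bell and Dirichlet smoothing can lose $\Omega(\frac dn\log n)$ however they are tuned.

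## 1 Introduction

A category is usually predicted in context. Long contexts are informative, but they split the data into very many small samples. The classical remedy is to *back off*: when a word has not been seen in a context, consult a shorter one. Among the many ways of doing so, that of Kneser and Ney [KN95] consistently performs best [CG99].

Falahatgar, Ohannessian, Orlitsky and Pichapati [FOOP17] asked why, and answered for one component. They showed that absolute discounting [NEK94], used on a single distribution, has risk governed by the expected number of distinct observations. They left open how it behaves inside a back-off system. That question is of a different kind. An estimator may share information across contexts in arbitrary ways, and it is not clear that a recursion along suffixes should come close to the best of them.

We show that it does, source by source. We compare Kneser–Ney with all estimators, whether or not they back off, and give them extensive knowledge of the source. We assume no power law, low rank or prior.

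Sections 2 and 3 describe the framework and the estimator, and Section 4 lists the results. Section 5 computes the risk, Section 6 gives the lower bounds, and Section 7 treats other smoothers. Proofs are in the appendices.

## 2 Optimal learning in context

We set up the problem and discuss related work along the way.

**Problem setting** Fix $k\ge2$ and $N\ge1$. A *context* $u$ is a string over $[k]$ of length at most $N-1$. Contexts of length $N-1$ are *histories*, written $h$, and shorter ones are *inner*. Deleting the oldest word of $u\neq\emptyset$ gives $u^-$, and $u$ is a *child* of $u^-$. A *gram* is a pair $(u,w)$ with $w\in[k]$. Its *order* is $|u|+1$.

A source $p$ is a distribution over the grams $(h,w)$. As in [FOOP17], we use Poisson sampling: the data are independent counts $\mu(h,w)\sim\mathrm{Poi}(\lambda(h,w))$, where $\lambda(h,w)=np(h,w)$.

*General notation:* Define $\lambda(u,w)$ and $\mu(u,w)$ by summing over the histories with suffix $u$. A gram is *seen* if its count is positive. The *row* of $u$ is the vector $\lambda_u=(\lambda(u,w))_w$. The *table* of an inner context $u$ is the $k\times k$ matrix $\Lambda_u$ formed by the rows of its children, so its column sums are $\lambda_u$. Let
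$$D(u):=\#\{w:\mu(u,w)>0\},\qquad d=d(p):=\sum_u\mathbb E D(u).$$
We regard $d$ as the effective dimension.

**KL-Risk** An estimator $q$ maps the counts to conditional distributions $q(\cdot|h)$. Its risk is
$$r_n(p,q):=\mathbb E\sum_{h,w}p(h,w)\log\frac{p(w|h)}{q(w|h)}.$$

**Minimax and adaptive** The minimax risk of a class is $r_n(\mathcal P):=\inf_q\sup_{p\in\mathcal P}r_n(p,q)$. For $N=1$, [FOOP17] gives adaptive bounds of order $\frac dn\log\frac{ek}d$. These were refined in [Mou25], and [YFT25] proves instance optimality, up to constant factors, over small additive neighborhoods. Louati [Lou26] transfers the bounds of [Mou25] to conditional distributions by smoothing the joint distribution. That approach shares no information about words across contexts, and its bounds charge each unseen gram a logarithm of the joint alphabet size.

**Competitive** For $N=1$, one can compete with an oracle that knows $p$ up to permutation [OS15], with optimal worst-case loss $n^{-2/3}$ up to logarithms [HNSW25]. The latter paper lists competitive $N$-gram estimation as an open direction.

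With contexts, an oracle that knows each row up to permutation still lacks information that back-off uses. It need not know that *Francisco* follows few words while *the* follows many. We therefore give it the columns too.

For vectors $x,y$, let $\Delta(x,y)$ be the least $\ell_1$ distance between $x$ and a permutation of $y$. Let $\mathcal P_p^\varepsilon$ consist of the sources $p'$ that have the same distribution of histories as $p$ and satisfy
$$
\begin{aligned}
\mathrm{dist}(p,p'):={}&\sum_h\Delta(\lambda_h,\lambda'_h)+\sum_{u\text{ inner}}\min_\sigma\sum_w\Delta\big(\Lambda_u(\cdot,w),\Lambda'_u(\cdot,\sigma w)\big)\\
&+\sum_{\lambda(u,w)>\varepsilon^{-2}}|\lambda(u,w)-\lambda'(u,w)|\ \le\ \varepsilon d .
\end{aligned}\tag{1}
$$
Here $\sigma$ ranges over permutations of $[k]$, and primes refer to $p'$.

An oracle that knows $\mathcal P_p^\varepsilon$ thus knows the multiset of entries of each row and the collection of column multisets of each table. It also knows the identity and probability of each *frequent* gram, meaning one with $\lambda(u,w)>\varepsilon^{-2}$. Its total error in probability is $\varepsilon d/n$. The *competitive loss* of $q$ at $p$ is $r_n(p,q)-r_n(\mathcal P_p^\varepsilon)$.

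## 3 Kneser–Ney smoothing

For a history, put $\nu(h,w)=\mu(h,w)$. For an inner context, use the *continuation count*
$$\nu(u,w):=\#\{\text{children }v\text{ of }u:\mu(v,w)>0\}.$$
Let $\nu(u)=\sum_w\nu(u,w)$. Interpolated Kneser–Ney smoothing is the recursion
$$q^{\mathsf{KN}}(w|u):=\alpha(u,w)+\gamma(u)\,q^{\mathsf{KN}}(w|u^-),\qquad q^{\mathsf{KN}}(w|\emptyset^-):=1/k,\tag{2}$$
where
$$\alpha(u,w):=\frac{\nu(u,w)-\delta(u,w)}{\nu(u)}\ \text{ for seen grams},\qquad\gamma(u):=1-\sum_w\alpha(u,w),$$
and $\alpha(u,w):=0$ for unseen grams. The discounts may depend on the data in any way, provided that for a fixed $\delta_0\in(0,\frac12]$,
$$\delta_0\le\delta(u,w)\le\min\{(1-\delta_0)\nu(u,w),\,1/\delta_0\}.$$
This covers constant discounts in $(0,1)$. It also covers the modified estimator of [CG99] when its discounts are kept away from their extreme values.

The form of (2) has several explanations. Kneser and Ney derived their counts from marginal constraints and from leaving one out. The recursion also approximates inference under hierarchical Pitman–Yor priors [GGJ05, Teh06]. The closest work to ours is [FOOP20]. It introduced the competitive study of Kneser–Ney, established basic competitive properties, and derived its back-off from a contextual Good–Turing estimator. That idea, that continuation counts stand in for missing masses, underlies our upper bound. We know of no earlier two-sided risk formula, or matching lower bound over all estimators, for arbitrary sources and orders.

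Throughout, $c$ and $C$ are positive constants that depend only on $\delta_0$, and $n$ exceeds such a constant. None of them depends on $N$, $k$ or $p$.

## 4 Contributions

- We determine the risk of Kneser–Ney on every source, up to $O(d/n)$. [Section 5, Theorem 1]
- We show that the same formula gives the minimax risk of $\mathcal P_p^\varepsilon$, up to $O(\frac dn\log\frac1\varepsilon)$. Thus Kneser–Ney is optimal even to the constant whenever its risk dominates this term. [Section 6, Theorem 2 and Corollary 3]
- We show that no estimator has a competitive guarantee of smaller order. [Section 6, Theorem 4]
- We show that both ingredients matter. Backing off with ordinary counts can cost a factor $\log n$ in risk. So can choosing back-off weights from context counts alone. [Section 7, Theorem 5]

## 5 The risk on every source

Let $f(x)=xe^{-x}$ and $\varphi(x)=x\log(1+x)$. For an array $x$ of expected counts, put $F(x)=\sum_if(x_i)$, which is $n$ times its expected missing mass. For a vector $x$ with sum $X$, define
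$$\Theta(x):=\sum_{w:x_w>0}f(x_w)\log\frac{x_w(1+X)}X-\varphi(F(x)).$$
For a matrix $x$ with columns $x_{\cdot w}$ and vector of column sums $\bar x$, define
$$\Psi(x):=\varphi(F(x))-\sum_w\varphi(F(x_{\cdot w}))-\varphi(F(\bar x)).$$
Finally, let
$$R(p):=\frac1n\Big[\sum_h\Theta(\lambda_h)+\sum_{u\text{ inner}}\Psi(\Lambda_u)+F(\lambda_\emptyset)\log k\Big].\tag{3}$$
Roughly, $\Psi(\Lambda_u)$ is the entropy of what happens to the missing mass that arrives at $u$: it either goes to a word seen at $u$, or backs off further.

**Theorem 1** (Risk formula)**.** *For every source $p$,*
$$\big|r_n(p,q^{\mathsf{KN}})-R(p)\big|\le C\,\frac dn .$$

For $N=1$, this gives the bound $\frac dn\log\frac kd+O(\frac dn)$ of the kind proved in [FOOP17], and refines it to a two-sided estimate.

For an example with context, let $p$ be uniform on any set of $n$ bigrams, in which $h$ has $a_h$ successors and $w$ has $b_w$ predecessors. With $s=\sum_wf(b_w)$, substitution in (3) gives
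$$r_n(p,q^{\mathsf{KN}})=\frac1{en}\sum_{(h,w):\,p(h,w)>0}\log\frac n{a_hb_w}+\frac sn\log\frac k{1+s}+O(1).$$
Suppose the nonzero degrees satisfy $a_h\asymp n^a$ and $b_w\asymp n^b$, with $b>0$ and $a+b<1$, and $k$ is polynomial in $n$. The risk is then $e^{-1}(1-a-b)\log n+O(1)$. We next show that such leading terms cannot be improved.

## 6 Lower bounds and competitivity

From now on, $0<\varepsilon\le(N\log nk)^{-2}$.

**Theorem 2** (Lower bound)**.** *For every source $p$, there is a probability distribution $\Pi$ on $\mathcal P_p^\varepsilon$ such that every estimator $q$ satisfies*
$$\mathbb E_{p'\sim\Pi}\big(R(p)-r_n(p',q)\big)_+\le C\,\frac dn\log\frac1\varepsilon .$$

The estimator may be designed with full knowledge of $p$ and $\Pi$. Because of the positive part, the bound applies to most sources under $\Pi$, as in the strong converses of universal coding [MF95].

By Lemma 11, every $p'\in\mathcal P_p^\varepsilon$ has $|R(p')-R(p)|\le Cd/n$ and $d(p')\le2d$. Theorems 1 and 2 therefore give our main conclusion.

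**Corollary 3** (Instance optimality)**.** *For every source $p$,*
$$r_n(p,q^{\mathsf{KN}})-C\frac dn\log\frac1\varepsilon\ \le\ r_n(\mathcal P_p^\varepsilon)\ \le\sup_{p'\in\mathcal P_p^\varepsilon}r_n(p',q^{\mathsf{KN}})\ \le\ r_n(p,q^{\mathsf{KN}})+C\frac dn .$$

The last inequality shows that the lower bound does not come from placing much harder sources in the class. Kneser–Ney has essentially the same risk on all of them.

For fixed $N$, polynomial $k$ and $\varepsilon=(N\log nk)^{-2}$, the competitive loss is $O(\frac dn\log\log n)$. In the example above, the oracle's risk is therefore also $(e^{-1}+o(1))(1-a-b)\log n$. The remaining gap is unavoidable.

**Theorem 4** (Optimality of the competitive loss)**.** *Let $N=2$, and let $m$ be an integer with $1/\varepsilon\le m\le n/10$ and $2m+1\le k$. For every estimator $q$, there is a source with $m\le d\le6m$ such that*
$$r_n(p,q)-r_n(\mathcal P_p^\varepsilon)\ge c\,\frac dn\log\frac1\varepsilon .$$

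Kneser–Ney thus attains the best possible order across this whole range of effective dimensions and precisions, without knowing either. The theorem also explains the tolerance in (1). At $\varepsilon=1/m$, every estimator loses order $\frac dn\log d$.

## 7 Relationship to other smoothers

Consider bigrams. We say that $q$ *uses ordinary counts* if $q(w|h)=q(w'|h)$ whenever $\mu(h,w)=\mu(h,w')$ and $\mu(\emptyset,w)=\mu(\emptyset,w')$. This holds for Katz [Kat87], Jelinek–Mercer [JM80], Witten–Bell [WB91] and add-constant smoothing. It also holds for absolute discounting with unigram back-off.

We say that $q$ *uses count-based weights* if, for observed histories,
$$q(w|h)=(1-\gamma_h)\frac{\mu(h,w)}{\nu(h)}+\gamma_h\,b(w),$$
where $b$ is any distribution and the weights $\gamma_h\in[0,1]$ agree on histories with equal counts $\nu(h)$. This includes Dirichlet smoothing [MP95], even with a Kneser–Ney lower-order distribution.

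Subject to either restriction, $q$ may depend arbitrarily on the data and on the true source.

**Theorem 5.** *Let $n=k=m(m+1)$. For each of these two kinds of estimators, there is a source with $d\asymp m$ on which*
$$r_n(p,q^{\mathsf{KN}})\le C\frac dn,\qquad\text{while}\qquad r_n(p,q)\ge c\,\frac dn\log n$$
*for every estimator $q$ of that kind.*

By Corollary 3, these estimators have competitive loss $\Omega(\frac dn\log n)$.

## 8 Conclusion

Kneser–Ney smoothing extracts nearly all the predictive value of the rows and columns of the gram tables. Any substantial improvement must use structure that these statistics do not record, such as similarity between words.

The results have two limits. First, they concern independently sampled $N$-grams. Running text would require mixing assumptions and a lower-bound construction that preserves stationarity. Second, they do not resolve terms of order $d/n$, which is where the choice of discounts matters. In particular, for $N=1$ they do not replace the bounds of [OS15, HNSW25].

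## A Proof of Theorem 1, risk formula

Write $\omega(x)=\min\{x,1\}$, and $\Omega(x)=\sum_i\omega(x_i)$ for an array. Then $d\ge1/2$ and $\sum_u\Omega(\lambda_u)\le2d$. Hence an error of $C\Omega$ in each row and table sums to $O(d)$. We use $f(x)\le1-e^{-x}\le\omega(x)$ and $xf(x)\le\omega(x)$, as well as
$$a\log(1+z)\le a\sqrt z\le a^2/b+bz\qquad(a,z\ge0,\ b>0).\tag{4}$$

A test gram $(h,w)$ passes through $h,h^-,\dots$ until it reaches a context $u$ where $w$ is seen. Let $q^\flat(w|h)$ be the product of $\alpha(u,w)$ and the factors $\gamma$ of the contexts passed before $u$. If $w$ is seen nowhere, the last factor is $1/k$ instead of $\alpha$.

### A.1 Upper bound

Since $q^{\mathsf{KN}}\ge q^\flat$, it suffices to bound the contribution of each factor of $q^\flat$ to $n$ times the risk. The conditions on the discounts give
$$\alpha(u,w)\ge c\,\frac{1+\nu(u,w)}{1+\nu(u)}\ \text{ for seen grams},\qquad\gamma(u)\ge c\,\frac{1+D(u)}{1+\nu(u)}.\tag{5}$$
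The second bound also holds when $\nu(u)=0$.

*Seen grams at a history.* Abbreviate $\lambda=\lambda(h,w)$, $\mu=\mu(h,w)$ and $X=np(h)$. The contribution is
$$\lambda\,\mathbb E\Big[\mathbb 1_{\mu>0}\Big(\log\frac\lambda{\mu+1}+\log\frac{\mu+1}{\mu-\delta}+\log\frac{\nu(h)}X\Big)\Big].$$
Apply $\log z\le z-1$ to each term. The first is at most $\lambda(\Pr(\mu\ge2)-\Pr(\mu\ge1))\le0$. The second is at most $C\lambda\,\mathbb E\frac1{\mu+1}\le C\omega(\lambda)$. The third is at most $\lambda^2e^{-\lambda}/X\le\omega(\lambda)$.

*Unseen grams at a history.* Condition on $\mu(h,w)=0$. Jensen's inequality gives $\mathbb E\log(1+\nu(h))\le\log(1+X)$. Lemma 9 gives $\mathbb E\log(1+D(h))\ge\log(1+F(\lambda_h))-C$. By (5),
$$\sum_w\lambda(h,w)\,\mathbb E\Big[\mathbb 1_{\mu(h,w)=0}\log\frac{p(w|h)}{\gamma(h)}\Big]\le\Theta(\lambda_h)+C\Omega(\lambda_h).$$

*Inner contexts.* Let $x=\Lambda_u$. The word $w$ reaches $u$ from a child $v$ exactly when $\mu(v,w)=0$. By (5), the contribution of $u$ is at most
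$$\sum_{v,w}f(x_{vw})\,\mathbb E\Big[C+\log\frac{1+\nu(u)}{1+\nu(u,w)}\,\Big|\,\mu(v,w)=0\Big]-\sum_wf(\bar x_w)\,\mathbb E\big[\log(1+D(u))\,\big|\,\mu(u,w)=0\big].$$
Each of $\nu(u)$, $\nu(u,w)$ and $D(u)$ is a sum of independent Bernoulli variables, and the conditioning removes one term. Their means are respectively at most $\Omega(x)$, at least $F(x_{\cdot w})$, and at least $F(\bar x)$. Also $F(x)\log(1+\Omega(x))\le\varphi(F(x))+\Omega(x)$. Jensen's inequality and Lemma 9 therefore bound the display by $\Psi(x)+C\Omega(x)$.

The factor $1/k$ contributes exactly $F(\lambda_\emptyset)\log k$. Summing proves the upper bound.

### A.2 Lower bound

At each context, the numbers $\alpha(u,w)$ and $\gamma(u)$ form a probability vector. By Gibbs' inequality, the contribution of a history or an inner context to the loss of $q^\flat$ is at least the quantity in Lemma 10(a) or 10(b), respectively. So the risk of $q^\flat$ is at least $R(p)-Cd/n$.

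It remains to bound the gain of $q^{\mathsf{KN}}$ over $q^\flat$. They agree on words seen nowhere. For a test gram that stops at $u$,
$$\frac{q^{\mathsf{KN}}(w|h)}{q^\flat(w|h)}\le1+\frac{y_w}{\nu(u,w)},\qquad y_w:=\delta_0^{-2}D(u)\,q^{\mathsf{KN}}(w|u^-).$$
Note that $\sum_wy_w=\delta_0^{-2}D(u)$.

At a history, the gain from a seen $w$ is at most $\lambda\log(1+y_w/\mu)$. This is at most $2y_w$ if $\mu\ge\lambda/2$. Otherwise it is at most $\lambda^2+y_w$ by (4), and $\lambda^2\Pr(\mu<\lambda/2)\le\lambda^2e^{-\lambda/8}\le C\omega(\lambda)$.

At an inner context, put $A_w=\sum_vx_{vw}\mathbb 1_{\mu(v,w)=0}$ and $K_w=\Omega(x_{\cdot w})$. By (4), the gain from a seen $w$ is at most $2A_w^2/(1+\nu(u,w))+y_w$. Expand the square, and apply Lemma 9 conditionally on the one or two grams involved being unseen. This gives
$$\mathbb E\frac{A_w^2}{1+\nu(u,w)}\le\frac{C\,\mathbb EA_w^2}{1+K_w}\le\frac{C(K_w^2+K_w)}{1+K_w}=CK_w .$$
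The total expected gain is therefore $O(d)$. ∎

## B Proof of Theorem 2, lower bound

We rewire each table of $p$ at random, in the manner of the configuration model [Bol80]. As in the lower bound of [FOOP17], we then reveal everything about the seen grams.

Unrestricted rewiring would merge entries in the dense parts of a table and change its rows. The first lemma restricts the rewiring so that merging is rare, at a cost of only $O(\log\frac1\varepsilon)$ in entropy per unit of effective dimension. Put $\eta=\varepsilon^2$, so that $\log k\le1/\eta$.

### B.1 Rewiring one table

Let $x$ be a nonzero, nonnegative $k\times k$ matrix, with cells denoted $s,t$. Write $\omega_t=\omega(x_t)$ and $\Omega=\Omega(x)$. Let $L_v$ and $K_w$ be the row and column sums of $(\omega_t)$, and let $\rho(w)=K_w/\Omega$.

**Lemma 6.** *The cells can be partitioned into groups with the following properties. Let $\pi$ permute each group uniformly and independently, and let $\mathrm{col}(t)$ be the column of $\pi(t)$.*

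*(a) Cells with $x_t=0$ or $x_t>1/\eta$ are singleton groups. Within a group, $|x_s-x_t|\le\eta\,\omega_t$.*

*(b) With $\Gamma_t:=\max_{w:\rho(w)>0}\Pr(\mathrm{col}(t)=w)/\rho(w)$,*
$$\sum_{t:x_t>0}x_te^{-x_t/2}\log\Gamma_t\le C\,\Omega\log(1/\eta).$$

*(c) Say that distinct cells $s,t$ of one row collide if $\mathrm{col}(s)=\mathrm{col}(t)$. The expected sum of $\min\{x_s,x_t\}$ over colliding pairs is at most $\eta\,\Omega$. Two singleton groups never collide.*

*Proof.* Make a cell a singleton if $x_t>1/\eta$ or $\omega_t<\Omega k^{-4}$. Sort the remaining cells $t=(v,w)$ into *blocks* according to the three integers
$$\lfloor\log_{1+\eta^2}x_t\rfloor,\qquad\lfloor\log_2L_v\rfloor,\qquad\lfloor\log_2K_w\rfloor .$$
For these cells, $x_t/\Omega\in[k^{-4},1/\eta]$, while $L_v/\Omega$ and $K_w/\Omega$ lie in $[k^{-4},1]$. So there are at most $C\eta^{-5}$ blocks.

In a block $B$, let $\omega_B$ be the least $\omega_t$, and let $L_B$ and $K_B$ be the largest $L_v$ and $K_w$. Call $B$ *sparse* if
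$$L_BK_B\le\eta^2\omega_B^2|B|.$$
A sparse block forms one group. Any other block is split into one group per row. Property (a) follows.

For (b), let $\Omega_S$ be the sum of $\omega_t$ over a set $S$ of cells. A block has at most $K_w/\omega_B$ cells in column $w$. In a sparse block, therefore,
$$\Gamma_t\le\frac\Omega{\omega_B|B|}\le\frac{2\Omega}{\Omega_B}.$$
In a group $g$ lying in row $v$ of a block that is not sparse,
$$\Gamma_t\le\frac{2\Omega}{|g|K_B}\le\frac{2\Omega L_B}{\eta^2\omega_B^2|B||g|}\le\frac{16}{\eta^2}\cdot\frac\Omega{\Omega_B}\cdot\frac{L_v}{\Omega_g}.$$
We have $\Gamma_t\ge1$ and $x_te^{-x_t/2}\le\omega_t$. Since entropy is at most the logarithm of the number of outcomes,
$$\sum_B\Omega_B\log\frac\Omega{\Omega_B}\le C\Omega\log\frac1\eta,\qquad\sum_{g}\Omega_g\log\frac{L_v}{\Omega_g}\le CL_v\log\frac1\eta,$$
where the second sum is over the groups just described in row $v$. This handles all cells in blocks.

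For the other cells, $\Gamma_t\le\Omega/\omega_t$. A cell with $x_t>1/\eta\ge\log k$ contributes at most $2x_te^{-x_t/2}\log k\le C\omega_t$. The cells with $\omega_t<\Omega k^{-4}$ contribute at most $k^2\cdot\Omega k^{-4}\log k^4\le C\Omega$ in total.

For (c), the cells of a row that lie outside sparse blocks are permuted among themselves. So every collision involves a cell $t$ of a sparse block $B$. For any other cell $s$, conditionally on $\pi(s)$, the probability that $\mathrm{col}(t)=\mathrm{col}(s)$ is at most $K_B/(\omega_B|B|)$. Moreover $\min\{x_s,x_t\}\le\omega_s/\eta$. Summing over $s$ in the row of $t$ gives at most $L_BK_B/(\eta\,\omega_B|B|)\le\eta\,\omega_t$. Now sum over $t$. Singletons do not move, which gives the last claim. ∎

### B.2 The random source

Each gram of order at least two is a cell of exactly one table. Apply Lemma 6 independently to all nonzero tables, and leave zero tables fixed. For a gram $t$ in $\Lambda_u$, declare its *parent* to be $(u,\mathrm{col}(t))$. This makes the grams a forest whose roots are the grams $(\emptyset,w)$.

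Give the roots *names* in $[k]$ by a uniform permutation that fixes the frequent ones. Each gram inherits the name of its root. We call all these random choices the *shuffle*. Define $np'(h,w)$ to be the sum of $\lambda_t$ over the grams $t$ of row $h$ that are named $w$. Clearly $p'(h)=p(h)$.

Let $m_t$ be the sum of $\lambda$ over the order-$N$ descendants of $t$, where a gram counts as its own descendant. Let $x^u$ be the matrix with entry $m_t$ in cell $\pi(t)$, for $t$ in $\Lambda_u$. Its column sums are the $m_{(u,w)}$. By Lemma 6(a) and descending induction on the order,
$$\tfrac12\lambda_t\le m_t\le2\lambda_t,\qquad\sum_t|m_t-\lambda_t|\le2N\eta d,\qquad\sum_u\|x^u-\Lambda_u\|_1\le2N\eta d.\tag{6}$$
Indeed, each step changes ratios by a factor of at most $1+\eta$. It adds at most $\eta\sum_t\omega(\lambda_t)$, summed over the grams of that order, to the $\ell_1$ error. So the error at any one order is at most $2\eta d$.

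List the grams of each row by decreasing $\lambda_t$, breaking ties in a fixed way. A gram *loses* if it shares its parent with an earlier gram of its row. It is *bad* if it descends from a loser, and *good* otherwise.

Good grams in one row have distinct names. Otherwise their ancestral lines would merge, and just before merging one of the two would lose. Frequent grams and their ancestors are singleton groups and collide only with smaller grams. So frequent grams are good and keep their original names.

Let $\beta$ be the sum of $\lambda$ over bad grams of order $N$. By (6) and Lemma 6(c),
$$\mathbb E\beta\le\mathbb E\sum_{t\text{ loses}}m_t\le4\eta d.\tag{7}$$

**Lemma 7.** $\Pr(p'\notin\mathcal P_p^\varepsilon)\le CN\varepsilon$.

*Proof.* Delete the mass of the bad grams of order $N$. At each order, this changes the expected counts of $p'$, the numbers $m_t$, and the matrices $x^u$ by at most $\beta$ in $\ell_1$.

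Good grams in a row have distinct names. After the deletion, therefore, each row of $np'$ is a permutation of the corresponding numbers $m_t$, with the frequent grams in place. For the same reason, the column of a table that bears the name of a good gram $(u,w)$ is a permutation of column $w$ of $x^u$. All other columns vanish, in both matrices.

With (6), this gives $\mathrm{dist}(p,p')\le CN(\eta d+\beta)$. Apply (7) and Markov's inequality. ∎

### B.3 What the sample leaves unknown

Independently of the shuffle, give each gram $t$ of order $N$ a $\mathrm{Poi}(\lambda_t)$ count. Adding these counts by name within each row produces a sample from $p'$. In the rest of this appendix, a gram is *seen* if one of its descendants has a positive count.

Let $\mathcal G$ record the counts, the value $\pi(t)$ for every seen non-root $t$, and the names of the seen roots. It determines the sample from $p'$, the set of seen grams, and their names.

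Conditioning on a value of $\mathcal G$ amounts to fixing the counts and fixing each permutation on a specified set. Indeed, these conditions determine the seen grams, by descending induction on the order. Thus, **given $\mathcal G$, the permutations remain independent, and each is uniform over its completions.**

Draw an independent test gram $T\sim p$, with history $\mathbf h$ and name $W$. Given the shuffle, $(\mathbf h,W)\sim p'$. Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information.

**Lemma 8.** $\mathsf H(W|\mathbf h,\mathcal G)-\mathsf H(T|\mathbf h)\ge R(p)-C\frac dn\log\frac1\varepsilon$.

*Proof.* Let $T_N=T,T_{N-1},\dots,T_1$ be the ancestral line of $T$. Let $Z$ be its first seen gram, or the name $W$ if there is none.

*Step 1: $W$ nearly determines $Z$.* Consider the seen grams named $W$ whose contexts are suffixes of $\mathbf h$. Guess that $Z$ is one of highest order, choosing the earliest in its row. If there are none, guess $W$.

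Suppose $T$ is good and the guess is wrong. Then the guess is a bad seen gram $s$ with the same row and name as some $t=T_j$. Moreover, either $t$ is unseen or $\lambda_s\ge\lambda_t$.

Fix the shuffle. For each bad $s$, at most one good $t$ has the same row and name. The first case has probability at most $m_te^{-m_t}m_s/n\le m_s/n$. The second has probability at most $m_t/n\le4m_s/n$. The bad grams of any one order have total mass at most $\beta$, and $T$ is bad with probability $\beta/n$. So the error probability satisfies
$$P_e\le(1+5N)\,\mathbb E\beta/n\le CN\eta d/n.$$
Given $\mathbf h$, the variable $Z$ has at most $(N+1)k$ values. By Fano's inequality,
$$\mathsf H(Z|W,\mathbf h,\mathcal G)\le P_e\log\frac{e(N+1)k}{P_e}\le P_e\log((N+1)kn)+\frac1n\le C\frac dn .$$
It therefore suffices to prove the lemma with $Z$ in place of $W$.

*Step 2: the chain rule.* For $1\le j\le N$, let $Y_j=T_j$ if $T_j$ is the first seen gram of the line, and $Y_j=*$ otherwise. Let $Y_0=W$ if no gram of the line is seen, and $Y_0=*$ otherwise. Then $Z$ is equivalent to $(Y_N,\dots,Y_0)$. Since conditioning reduces entropy,
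$$\mathsf H(Z|\mathbf h,\mathcal G)\ge\mathsf H(Y_N|\mathbf h,\mathcal G)+\sum_{j=0}^{N-1}\mathsf H(Y_j\,|\,T_N,\dots,T_{j+1},\mathcal G).\tag{8}$$
Let $M_h$ be the sum of $\lambda$ over the unseen grams of row $h$. Direct calculation and Lemma 10(a) give
$$n\big[\mathsf H(Y_N|\mathbf h,\mathcal G)-\mathsf H(T|\mathbf h)\big]=\mathbb E\sum_h\sum_{t\text{ unseen in row }h}\lambda_t\log\frac{\lambda_t}{M_h}\ge\sum_h\Theta(\lambda_h)-Cd.\tag{9}$$

*Step 3: the tables.* For an unseen $t$ in $\Lambda_u$ with $\lambda_t>0$, let $y(t)$ be its parent if that parent is seen, and $*$ otherwise. Let $\kappa_t$ be the law of $y(t)$ given $\mathcal G$.

The line reaches $t$ with probability $m_t/n$ given the shuffle. Its path up to $t$, and $m_t$ itself, involve only the permutations of higher-order tables. Given $\mathcal G$, these are independent of $y(t)$. Hence $n$ times the terms $1\le j<N$ of (8) equals
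$$\sum_{u\text{ inner}}\mathbb E\sum_{t\text{ unseen in }\Lambda_u}m_t\log\frac1{\kappa_t(y(t))}.\tag{10}$$

Fix $u$, and use the notation of Lemma 6 for $\Lambda_u$. Let $\hat\rho$ be obtained from $\rho$ by merging the unseen columns into the single outcome $*$. Suppose $t$ lies in a group $g$ with $U_g$ unseen members. Given $\mathcal G$, the cell $\pi(t)$ is uniform on $U_g$ cells of $g$. Thus, for every outcome $y$,
$$\kappa_t(y)\le\frac{|g|}{U_g}\,\Gamma_t\,\hat\rho(y).$$
We treat the three factors in turn, with all sums over unseen $t$ of positive mass.

- By Gibbs' inequality, $\sum_tm_t\log(1/\hat\rho(y(t)))$ is at least the quantity in Lemma 10(b) for $x^u$. Given the shuffle, the total counts below the grams $t$ are independent $\mathrm{Poi}(m_t)$ variables. So the expectation is at least $\mathbb E\Psi(x^u)-C\Omega$.
- By (6) and Lemma 6(b), $\mathbb E\sum_tm_t\log\Gamma_t\le C\Omega\log(1/\eta)$.
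- By (4), $m_t\log(|g|/U_g)\le m_t^2/\omega_t+\omega_t|g|/U_g$. The second terms sum to at most $2\Omega$. The first terms have expected sum at most $C\Omega$, because $m_t^2e^{-m_t}\le4\lambda_t^2e^{-\lambda_t/2}\le C\omega_t^2$.

Therefore (10) is at least $\sum_u\mathbb E\Psi(x^u)-Cd\log(1/\eta)$.

*Step 4: the roots.* Let $U$ be the number of roots that are unseen and not frequent. Given $\mathcal G$, each of them has a name uniform on $U$ values. So $n$ times the term $j=0$ of (8) is $\mathbb E\sum_tm_t\log U$, summed over these roots.

If $U\ge k/2$, then $\sum_tm_t\log(k/U)\le\sum_tm_t$. Otherwise, by (4), this sum is at most $\sum_tm_t^2+k\le\sum_tm_t^2+2(k-U)$. Both bounds have expectation $O(d)$, since $k-U$ counts the roots that are seen or frequent. Each frequent root has $f(m_t)\log k\le C$. Hence the contribution is at least
$$\mathbb E\sum_{t\text{ root}}f(m_t)\log k-Cd.$$

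Finally, by (6) and Lemma 11(a), replacing $x^u$ by $\Lambda_u$ and $m_t$ by $\lambda_t$ in Steps 3 and 4 costs at most $CN\eta d\log(nk)\le Cd$. Adding (9) gives the lemma. ∎

### B.4 End of the proof

Fix an estimator $q$, and write $R=R(p)$. Define a function $J$ of $p'$, together with a predictor based on $(\mathcal G,J)$, as follows.

- $J=1$ if $p'\in\mathcal P_p^\varepsilon$ and $r_n(p',q)<R$. Predict with $q$.
- $J=2$ for the other members of $\mathcal P_p^\varepsilon$. Predict with $q^{\mathsf{KN}}$. Its risk is at most $R+Cd/n$, by Theorem 1 and Lemma 11(b).
- $J=3$ otherwise. Give the name of each seen gram of order $N$ that gram's conditional probability, and spread the rest uniformly over $[k]$.

In the third case the loss is at most $\sum_hM_h\log k/n$, by the log-sum inequality. The $M_h$ are independent of the shuffle. By Lemma 7, this case contributes at most $CN\varepsilon\frac dn\log k\le C\frac dn$ to the expected loss.

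Given the shuffle, $W$ is a function of $T$. So the conditional entropy of $p'$ is at most $\mathsf H(T|\mathbf h)$, and the predictor's expected KL loss is at least $\mathsf H(W|\mathbf h,\mathcal G,J)-\mathsf H(T|\mathbf h)$. Since $T$ is independent of $(J,\mathcal G)$, and $(T,\mathcal G)$ determines $W$ when $T$ is seen,
$$\mathsf I(J;W|\mathbf h,\mathcal G)\le\mathsf I(J;W|T,\mathcal G)\le\Pr(T\text{ unseen})\log3\le\frac dn\log3.$$
Lemma 8 now gives
$$R-C\frac dn\log\frac1\varepsilon\le\mathbb E[\mathbb 1_{J=1}\,r_n(p',q)]+\Pr(J=2)\,R+C\frac dn .$$
Theorem 1 implies $R\ge-Cd/n$. Rearranging,
$$\mathbb E\big[\mathbb 1_{J=1}(R-r_n(p',q))\big]\le C\frac dn\log\frac1\varepsilon .$$
Let $\Pi$ be the law of $p'$ conditioned on $p'\in\mathcal P_p^\varepsilon$. It does not depend on $q$, and the conditioning event has probability at least $1/2$ by Lemma 7. ∎

## C Proofs of tightness and separation

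### C.1 Proof of Theorem 4

Let $L=\lfloor\varepsilon^{-1/2}\rfloor$, and draw $\ell_1,\dots,\ell_m$ independently and uniformly from $[L]$. For $i\le m$, set
$$\lambda(i,\ell_i)=1+\frac{\ell_i}L,\qquad\lambda(m+i,L+\ell_i)=4-\frac{\ell_i}L .$$
Also set $\lambda(2m+1,2L+1)=n-5m$. All other entries are zero. Then $m\le d\le6m$.

*Any estimator.* Histories $i$ and $m+i$ are both unseen with probability $e^{-5}$, whatever $\ell_i$ is. On that event, $\ell_i$ is uniform given the sample. The average risk of any estimator is therefore at least $e^{-5}\frac mn\log L$. Since $L$ is large for large $n$, it suffices to show that $r_n(\mathcal P_p^\varepsilon)\le Cd/n$ for each of these sources.

*The oracle.* Call the histories followed by word $j$ the $j$-th *level*. They have a common expected count $x_j$. It differs by at least $x_j/(5L)$ from zero and from the count of every other level.

Let $p'\in\mathcal P_p^\varepsilon$, and fix optimal matchings in (1). The column matchings send the nonzero entries $(h,j)$ of $p$ to distinct entries $(h^*,\sigma j)$ of $p'$. The row matchings compare each such entry with either $0$ or $np(h^*)$. If $h^*$ is not in level $j$, these two discrepancies sum to at least $x_j/(5L)$. All the discrepancies total at most $\varepsilon d$. Hence all but $6L\varepsilon d/n$ of the mass of $p'$ lies on the grams $(h,\sigma j)$ with $h$ in level $j$.

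In each level, pick one observation at random and guess its word. Guess arbitrarily if there is no observation. The guess misses a test word with probability at most $(12L\varepsilon d+2L+1)/n$, where the last two terms account for levels with no observation.

Put mass $1-1/n$ on the guess and spread the rest uniformly. The risk is at most
$$\frac2n+\frac{12L\varepsilon d+2L+1}n\log(nk)\le C\frac dn,$$
because $L\log(nk)\le1/\varepsilon\le d$. By convexity, averaging over the random pick does not increase the risk. ∎

### C.2 Proof of Theorem 5

Both sources have $\lambda(i,i)=m$ for $i\le m$. We use the following observation. Let $Y$ be Poisson with mean $m$ or $m-1$, independent of these $m$ counts, and let $\Phi$ be the number of them that equal $Y$. The event $E=\{|Y-m|\le2\sqrt m\}$ has probability at least $3/4$. Given $Y$ in this event, $\Phi$ is binomial with mean at least $c\sqrt m$, by Stirling's formula. So Lemma 9 gives
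$$\mathbb E[\mathbb 1_E\log(1+\Phi)]\ge c\log m.\tag{11}$$

*Ordinary counts.* Add $\lambda(m+i,m+1)=1$ for $i\le m$. Each of these new histories is unseen with probability $1/e$. Given that it is unseen, word $m+1$ has unigram count $Y\sim\mathrm{Poi}(m-1)$ and receives probability at most $1/(1+\Phi)$ after that history. By (11), the risk is at least $c\frac mn\log m$.

In (3), each of the $2m$ nonzero rows has $\Theta\le C$. Also $\Psi(\Lambda_\emptyset)\le\varphi(m/e+mf(m))-\varphi(m/e)\le C$ and $F(\lambda_\emptyset)\log k\le C$. Theorem 1 gives $r_n(p,q^{\mathsf{KN}})\le Cm/n$.

*Count-based weights.* Instead, add $\lambda(m+1,w)=m/k$ for every $w$. Let $Y$ be the count of this history and $\gamma$ its weight. On $E$, its unseen words have true conditional probability at least $1/2$ and estimated probability at most $\gamma$. So its KL loss is at least $\frac12\log\frac1\gamma-\log2$.

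The $\Phi$ histories $i\le m$ with count $Y$ have total KL loss at least $\sum_i\gamma(1-b(i))\ge\gamma(\Phi-1)$. The two losses add to at least
$$\gamma(1+\Phi)+\tfrac12\log\tfrac1\gamma-3\ge\tfrac12\log(1+\Phi)-3.$$
Each history has probability $m/n$, so (11) gives risk at least $c\frac mn\log m$.

For Kneser–Ney, put $s=me^{-m/k}\in[m-1,m]$. The new row has $\Theta\le1-s\log k$, and the other $m$ rows have $\Theta\le C$. Both $F(\Lambda_\emptyset)$ and $F(\lambda_\emptyset)$ equal $s+O(1)$. Hence $\Psi(\Lambda_\emptyset)\le C\log m$, and the last term of (3) is $s\log k+O(\log m)$. Thus $nR(p)\le Cm$, and Theorem 1 applies.

In both cases $d\asymp m$ and $\log m\asymp\log n$. ∎

## D Tools

**Lemma 9.** *Let $S$ be a sum of independent Bernoulli variables, and let $S'$ omit at most two of them. Then*
$$\mathbb E\frac1{1+S'}\le\frac C{1+\mathbb ES},\qquad\mathbb E\log(1+S')\ge\log(1+\mathbb ES)-C.$$

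*Proof.* We have
$$\mathbb E\frac1{1+S'}=\int_0^1\mathbb Ez^{S'}dz\le\int_0^1e^{-(1-z)\mathbb ES'}dz\le\min\Big\{1,\frac1{\mathbb ES'}\Big\},$$
and $\mathbb ES'\ge\mathbb ES-2$. Jensen's inequality gives the second claim. ∎

**Lemma 10.** *Give the entries of a nonnegative array $x$ independent $\mathrm{Poi}(x_i)$ counts.*

*(a) If $x$ is a vector and $M$ is the sum of its unseen entries, then*
$$\mathbb E\sum_{i\text{ unseen}}x_i\log\frac{x_i}M\ge\Theta(x)-C\Omega(x).$$

*(b) If $x$ is a matrix, let $A_w$ be the sum of the unseen entries of column $w$, and let $A=\sum_wA_w$. Let $A_*$ be the total of the columns with no seen entry. Then*
$$\mathbb E\Big[\sum_{w\text{ seen}}A_w\log\frac A{A_w}+A_*\log\frac A{A_*}\Big]\ge\Psi(x)-C\Omega(x).$$

*Proof.* (a) Let $X=\sum_ix_i$. Given that $i$ is unseen, the mean of $M$ is at most
$$\min\{X,\,x_i+F(x)\}\le\frac{2X(1+x_i)(1+F(x))}{1+X}.$$
Apply Jensen's inequality to $\log M$, and use $f(x_i)\log(2+2x_i)\le C\omega(x_i)$.

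(b) The same conditioning shows that, for any vector,
$$\mathbb E\varphi(M)\le\sum_if(x_i)\log(1+x_i+F(x))\le\varphi(F(x))+\Omega(x).\tag{12}$$
For $0<a\le A$, we have $A/a\ge(1+A)/(1+a)$. So the bracket in (b) is at least $\varphi(A)-\sum_w\varphi(A_w)-\varphi(A_*)$. Convexity gives $\mathbb E\varphi(A)\ge\varphi(F(x))$. Apply (12) to each column and to $\bar x$, noting that $\Omega(\bar x)\le\Omega(x)$. ∎

**Lemma 11.** *(a) For nonnegative matrices with totals at most $n$, $|\Psi(x)-\Psi(y)|\le C\|x-y\|_1\log n$. For any arrays, $|F(x)-F(y)|\le\|x-y\|_1$.*

*(b) If $p'\in\mathcal P_p^\varepsilon$, then $d(p')\le2d$ and $|R(p')-R(p)|\le Cd/n$.*

*Proof.* Part (a) holds because $|f'|\le1$, and $0\le\varphi'\le1+\log(1+n)$ on $[0,n]$.

For (b), summing matched columns in (1) gives $\sum_u\Delta(\lambda_u,\lambda'_u)\le\varepsilon d$, where the sum is over all contexts. Hence $|d(p')-d|\le\varepsilon d$.

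The function $\Psi$ is unchanged by permuting columns, or the entries within a column. By (a), the table terms and the last term of $nR$ change by at most $C\varepsilon d\log(nk)$ in total. The same holds for the terms $\varphi(F(\lambda_h))$.

It remains to consider $g(z)=f(z)\log(z(1+X)/X)$ on $[0,X]$, where $X=np(h)=np'(h)$. We have $|g'(z)|\le1+\log(1+n)+\log(X/z)$. So a discrepancy $\zeta$ between matched entries changes $g$ by at most $C\zeta\log n+\zeta\log(X/\zeta)$.

Over all $(h,w)$, the discrepancies sum to some $\zeta_0\le\varepsilon d$, and the values $X$ sum to $kn$. By the log-sum inequality,
$$\sum\zeta\log\frac X\zeta\le\zeta_0\log\frac{kn}{\zeta_0}\le\zeta_0\log(kn)+1.$$
The total change in $nR$ is therefore at most $C\varepsilon d\log(nk)+1\le Cd$. ∎
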